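\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\sym}{\mathfrak{g}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\splant}{\sigma_{\mathrm{plant}}}
\newcommand{\senv}{\sigma_{\mathrm{env}}}

\title{A resonance criterion for identifying latent dynamic systems from one environment, with application to spacecraft control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A controller that works from high-dimensional observations needs a representation that ignores the uncontrollable parts of the scene. Zhang and Xie guarantee this for $l$ uncontrollable latents by training in $l+1$ environments, and they report that training in one environment fails for a spacecraft. In this work, we determine exactly which plants and environments permit such a failure. We attach to each nonlinear plant a finite set of complex numbers, the eigenvalues of its drift acting on its symmetries. A zero-loss representation can depend on the uncontrollable latents if and only if one of these numbers is a Koopman eigenvalue of the training environments, taken modulo constants. It follows that one explicit environment suffices for every plant and every $l$, and that for a generic plant any one environment suffices, even a static one. For plants without symmetries, we also bound the dependence on the uncontrollable latents linearly in the training residual, with a constant that does not depend on the environment or its dimension. The criterion extends to strongly accessible systems on manifolds. As an application, we find all the ways in which the environment can enter a zero-loss representation of the spacecraft model, and we show that orbital rendezvous is resonant with the motion of the Sun direction.
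\end{abstract}

\section{Introduction}

Separating what an agent controls from what it only sees is a basic problem of control from rich observations. A camera on a spacecraft, for example, records the lighting and the background together with the attitude. If the learned state contains some of the lighting, the controller will move the spacecraft when the lighting changes.

For finite state spaces, this problem is studied through exogenous block Markov decision processes. \cite{efroni,lamb} recover the controllable state with multistep inverse models. \cite{levine} shows that such models can fail, and notes that a process may split into controllable and exogenous parts in several ways. For continuous states, \cite{ahuja} shows that a known mechanism identifies the latents up to its equivariances. \cite{zhang2024} identifies discrete-time systems in controllable canonical form. \cite{klindt,xzhang} prove identifiability for joint-embedding predictive models with Gaussian latents, and \cite{byrd} proposes an architecture that splits off the uncontrollable part.

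The closest work is that of Zhang and Xie \cite{source}. They learn a continuous-time affine nonlinear latent model and use it for feedback linearization. They prove that $l$ uncontrollable latents are removed if there are $l+1$ training environments whose vector fields are affinely independent at every point. This condition does not involve the plant. Their spacecraft experiment succeeds with two environments and fails with one. This suggests a question that, to our knowledge, has not been asked: \emph{which property of the plant allows an environment to enter the learned state?}

In this work, we show that the environment can enter only through a symmetry of the plant, and only at a rate that the plant prescribes. For linear plants, environments and representations, this is essentially the classical fact that the Sylvester equation $A\Pi=\Pi A'$ has a nonzero solution exactly when $A$ and $A'$ share an eigenvalue. We prove that a criterion of the same form remains exact when all three are nonlinear. Symmetries of control systems \cite{grizzle,kanatnikov} and Koopman eigenfunctions \cite{mezic} are classical tools, and the principle that symmetries obstruct identifiability is taken from \cite{ahuja}. Our contributions are the following.

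\begin{itemize}
\item We give a necessary and sufficient spectral condition for the removal of uncontrollable latents, valid for any number of environments (Theorem \ref{thm:main}). It contains the condition of \cite{source}, and it lowers the number of environments needed from $l+1$ to one (Corollary \ref{cor:one}).
\item For plants without symmetries, which are generic, we prove a linear error bound that is uniform over single environments of every dimension (Theorem \ref{thm:approx}), and we derive a tracking bound.
\item We extend the criterion to strongly accessible plants, and we apply it to attitude control and rendezvous.
\end{itemize}

\section{Preliminaries}

\subsection{Latent Dynamic Systems}

We follow the setting of \cite{source}. The plant is
\begin{equation}
q^{(k)}=F(z)+B(z)u,\qquad z=(q,\dot q,\dots,q^{(k-1)})\in\R^N,\quad N=nk,
\label{plant}
\end{equation}
where $q,u\in\R^n$ and $B=\operatorname{diag}(b_1,\dots,b_n)$ with $0<b_h\le b_i\le b_H$. In state space form we write
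\[
\dot z=f(z,u)=f_0(z)+\sum_{j=1}^n u_jf_j(z).
\]
The uncontrollable latent $s$ lies in a connected and simply connected open set $S\subseteq\R^l$, such as $\R^l$ or a box. There are $p\ge1$ training environments,
\begin{equation}
\dot s=G_\alpha(s),\qquad \alpha=1,\dots,p.
\label{env}
\end{equation}
The observation is $x=g(z,s)$, where $g$ is an unknown embedding. All maps in this paper are $C^\infty$.

Vector fields act on functions as derivatives. We use the bracket $[X,Y]=XY-YX$, which is $DY\,X-DX\,Y$ in coordinates, and we write $\ad_XY=[X,Y]$.

\subsection{Leakage of Uncontrollable Latents}

The learner chooses a representation $\hat z=(\hat q_0,\dots,\hat q_{k-1})=h(x)\in\R^N$ and a model
\begin{equation}
\hat f(\hat z,u)=\big(\hat q_1,\dots,\hat q_{k-1},\ \hat F(\hat z)+\hat B(\hat z)u\big)=\hat f_0(\hat z)+\sum_j u_j\hat f_j(\hat z),
\label{model}
\end{equation}
where $\hat B$ is diagonal with entries at least $\hat b_h>0$. Since $g$ is an embedding, choosing $h$ amounts to choosing the smooth map $\tau=h\circ g:\R^N\times S\to\R^N$. The residual in environment $\alpha$ is
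\begin{equation}
r_\alpha(z,s,u)=D_z\tau\,f(z,u)+D_s\tau\,G_\alpha(s)-\hat f(\tau(z,s),u).
\label{residual}
\end{equation}
Training minimizes $\sum_\alpha E|r_\alpha|^2$ under distributions of full support. A constant multiple of the true state has zero loss. Hence the minimizers are the pairs $(\tau,\hat f)$ for which every $r_\alpha$ vanishes identically, and we call them \emph{solutions}.

We say that a solution \emph{leaks} if $\tau$ depends on $s$. Our objective is to decide from (\ref{plant}) and (\ref{env}) whether a leaking solution exists.

\begin{remark}
We have added smoothness and the upper bound $b_H$ to the assumptions of \cite{source}. In Theorem \ref{thm:main}, the upper bound is needed only to construct leaking solutions, and not to exclude them.
\end{remark}

\section{Materials and Methods}

\subsection{Learning with Zero Loss}

In this section, we define a spectrum for the plant and a spectrum for the environments (Section \ref{sec:spectra}). We then show that leakage is decided by their intersection (Section \ref{sec:criterion}).

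\subsubsection{Spectra of Plants and Environments}
\label{sec:spectra}

Let $W_{m,j}=\ad_{f_0}^mf_j$. We define the space of \emph{symmetries} of the plant, and an operator on it, by
\begin{equation}
\sym=\{Y:\ [Y,W_{m,j}]=0\ \text{for all } m\ge0 \text{ and all } j\},\qquad \Lambda Y=[Y,f_0].
\label{sym}
\end{equation}
Here $Y$ ranges over the vector fields on $\R^N$. A symmetry need not commute with the drift $f_0$. The next lemma collects the properties that we need. Its first part is standard in geometric control.

\begin{lemma}
\label{lem:sym}
For the plant (\ref{plant}), the following statements hold.
\begin{enumerate}
\item The fields $W_{m,j}$ with $m<k$ form a basis at each point. The space $\sym$ is a Lie algebra, and $\Lambda\sym\subseteq\sym$. A nonzero symmetry vanishes nowhere, so $\dim\sym\le N$.
\item For $Y\in\sym$, the function $a_i=Yq_i$ depends only on $q_i$ and satisfies $a_i'b_i=Yb_i$. For $1\le r<k$,
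\begin{equation}
Yq_i^{(r)}=a_i'(q_i)\,q_i^{(r)}+\text{a function of }(q_i,\dots,q_i^{(r-1)}).
\label{triangular}
\end{equation}
\item Every symmetry is a complete vector field.
\end{enumerate}
\end{lemma}

\begin{proof}
For $r\le k-2$ we have $W_{m+1,j}q_i^{(r)}=f_0(W_{m,j}q_i^{(r)})-W_{m,j}q_i^{(r+1)}$. Induction on $m$ gives
\begin{equation}
W_{m,j}q_i^{(r)}=
\begin{cases}0,& m+r<k-1,\\ (-1)^m\delta_{ij}b_i,& m+r=k-1.\end{cases}
\label{frame}
\end{equation}
So these fields form a triangular basis. The Jacobi identity shows that $\sym$ is closed under brackets. It also gives
\begin{equation}
[[Y,f_0],W_{m,j}]=[[Y,W_{m,j}],f_0]+[Y,W_{m+1,j}],
\label{jacobi}
\end{equation}
and hence $\Lambda\sym\subseteq\sym$. The zero set of $Y\in\sym$ is invariant under the local flows of the basis fields. It is therefore open as well as closed, which proves part 1.

By (\ref{frame}), the basis fields other than $W_{k-1,i}$ span $\ker dq_i$. Since $W_{m,j}a_i=Y(W_{m,j}q_i)$, they annihilate $a_i$, so $a_i=a_i(q_i)$. The same identity for $W_{k-1,i}$ gives $a_i'b_i=Yb_i$. Next, for $r\le k-2$,
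\begin{equation}
Yq_i^{(r+1)}=f_0\big(Yq_i^{(r)}\big)+(\Lambda Y)q_i^{(r)}.
\label{prolong}
\end{equation}
Induction on $r$, for all $Y\in\sym$ at once, gives (\ref{triangular}).

Finally, $a_i'b_i=Yb_i$ implies $Y(a_i/b_i)=0$. Since $b_i\le b_H$, the velocity $a_i$ of $q_i$ is bounded along each integral curve of $Y$. By (\ref{triangular}), each higher component solves a linear equation whose coefficients depend on the lower components. No component can escape in finite time.
\end{proof}

The \emph{spectrum of the plant} is
\[
\splant=\{\text{complex eigenvalues of }\Lambda:\sym\to\sym\}.
\]
It has at most $N$ elements, and it is empty when $\sym=0$. For a linear plant, $\sym$ consists of the constant fields and $\splant$ is the set of poles.

The \emph{spectrum of the environments}, $\senv$, is the set of $\lambda\in\C$ for which there are a nonconstant function $w:S\to\C$ and a constant $c$ with
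\begin{equation}
G_\alpha w=\lambda w+c,\qquad \alpha=1,\dots,p.
\label{koopman}
\end{equation}
For $\lambda\neq0$, the function $w+c/\lambda$ is a common Koopman eigenfunction. For $\lambda=0$, the function $w$ is either a conserved quantity ($c=0$) or a \emph{clock} ($c\ne0$).

\subsubsection{Representation and Model Learning}
\label{sec:criterion}

The following theorem is our main result.

\begin{theorem}
\label{thm:main}
Let the plant be (\ref{plant}) and let the training environments be (\ref{env}). A leaking solution exists if and only if
\[
\splant\cap\senv\neq\emptyset.
\]
\end{theorem}

We call a common element a \emph{resonance}. In the proof, a field $X$ on $\R^N\times S$ is said to be \emph{related} to a field $\hat X$ on $\R^N$ if $D\tau\,X=\hat X\circ\tau$. Brackets of related fields are related.

\begin{proof}
Steps 1--4 obtain a resonance from a leaking solution. Step 5 proves the converse.

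\textbf{Step 1. The derivatives of $\tau$ in $s$ are symmetries.}
Zero residual means that $f_0+G_\alpha$ is related to $\hat f_0$ and that $f_j$ is related to $\hat f_j$. The field $G_\alpha$ commutes with every field on $\R^N$, so $\ad^m_{f_0+G_\alpha}f_j=W_{m,j}$. Hence $W_{m,j}$ is related to $\ad^m_{\hat f_0}\hat f_j$. For $m<k$, both families are bases by (\ref{frame}). Therefore $D_z\tau$ is invertible everywhere. In particular, a field that has no $s$-component and is related to $0$ must vanish.

For $\mu=1,\dots,l$, write $\partial_\mu=\partial/\partial s_\mu$ and define
\[
\eta_\mu=(D_z\tau)^{-1}\partial_\mu\tau,\qquad H_\mu=\partial_\mu-\eta_\mu .
\]
We regard $\eta_\mu(s)$ as a field on $\R^N$. Each $H_\mu$ is related to $0$, and so is $[H_\mu,W_{m,j}]=-[\eta_\mu,W_{m,j}]$. This bracket has no $s$-component, so it vanishes. Thus $\eta_\mu(s)\in\sym$. The map $\eta_\mu:S\to\sym$ is smooth, because evaluation at one point is injective on $\sym$. Since the solution leaks, some $\eta_\mu$ is not identically zero.

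\textbf{Step 2. Structure equations.}
The same argument gives $[H_\mu,H_\nu]=0$, that is,
\begin{equation}
\partial_\mu\eta_\nu-\partial_\nu\eta_\mu=[\eta_\mu,\eta_\nu].
\label{flat}
\end{equation}
Let $\xi=\sum_\mu G_\alpha^\mu\eta_\mu:S\to\sym$, where $G_\alpha^\mu$ are the components of $G_\alpha$. The field
\[
f_0+\xi=f_0+G_\alpha-\sum_\mu G_\alpha^\mu H_\mu
\]
has no $s$-component and is related to $\hat f_0$. These two properties determine it, so $\xi$ does not depend on $\alpha$. They also give $[H_\mu,f_0+\xi]=0$, that is,
\begin{equation}
\partial_\mu\xi=\Lambda\eta_\mu+[\eta_\mu,\xi].
\label{dxi}
\end{equation}
Multiply by $G_\alpha^\mu$ and sum over $\mu$. The nonlinear term becomes $[\xi,\xi]=0$, and we obtain
\begin{equation}
G_\alpha\xi=\Lambda\xi,\qquad\alpha=1,\dots,p.
\label{linear}
\end{equation}

\textbf{Step 3. The case of nonconstant $\xi$.}
We use the following observation.
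\begin{quote}
$(*)$ Let $\phi$ be a nonconstant map from $S$ to a finite-dimensional vector space. If $G_\alpha\phi=T\phi$ for a linear map $T$ and all $\alpha$, then some eigenvalue of $T$ lies in $\senv$.
\end{quote}
To prove it, let $\mathcal N$ be the space of complex linear forms $\ell$ for which $\ell\phi$ is constant. It is a proper subspace of the space of all forms. It is invariant under $\ell\mapsto\ell T$, since $\ell T\phi=G_\alpha(\ell\phi)=0$ for $\ell\in\mathcal N$. An eigenvector of the induced map on the quotient gives $\ell\notin\mathcal N$ with $\ell T-\lambda\ell\in\mathcal N$, where $\lambda$ is an eigenvalue of $T$. Then $w=\ell\phi$ is nonconstant and satisfies (\ref{koopman}).

If $\xi$ is nonconstant, then $(*)$ and (\ref{linear}) give a resonance.

\textbf{Step 4. The case of constant $\xi$.}
We show that $0$ is a resonance. If $\xi\ne0$, then $\Lambda\xi=0$ by (\ref{linear}). If $\xi=0$, then $\Lambda\eta_\mu=0$ for all $\mu$ by (\ref{dxi}). In both cases $0\in\splant$.

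Suppose that $0\notin\senv$. By Ado's theorem, every finite-dimensional real Lie algebra has a faithful matrix representation \cite[Ch.~VI]{jacobson}. Let $\pi$ be one for $\sym$, and fix $s_0\in S$. Equation (\ref{flat}) is the Frobenius compatibility condition of the linear system
\[
\partial_\mu M=-M\,\pi(\eta_\mu),\qquad M(s_0)=I .
\]
Since $S$ is simply connected, this system has an invertible solution $M$ on $S$. It is nonconstant, because $\pi$ is faithful. With the constant matrix $\Xi=\pi(\xi)$, we have
\begin{equation}
G_\alpha M=-M\,\Xi .
\label{M}
\end{equation}

It follows that $G_\alpha(M\Xi M^{-1})=0$. Since $0\notin\senv$, the entries of $M\Xi M^{-1}$ are constant, so $M$ commutes with $\Xi$. Hence $M$ preserves each complex generalized eigenspace of $\Xi$. Consider one such space, with eigenvalue $\beta$ and dimension $d$, and let $M_\beta$ be the restriction of $M$ to it. The function $\det M_\beta$ has no zeros, so it has a smooth logarithm on $S$. By (\ref{M}),
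\[
G_\alpha\log\det M_\beta=-d\beta .
\]
Since $0\notin\senv$, this logarithm is constant, and so $\beta=0$.

Thus $\Xi$ is nilpotent, and so is the linear map $M\mapsto-M\Xi$. Applying $(*)$ to (\ref{M}) gives $0\in\senv$, a contradiction.

\textbf{Step 5. A resonance produces a leak.}
Let $\lambda$ be a resonance. Choose $w$ as in (\ref{koopman}), and choose a nonzero $Y$ in the complexification of $\sym$ with $\Lambda Y=\lambda Y$. If $\lambda$ is real, we take $w$, $c$ and $Y$ real.

Suppose first that $\lambda\neq0$, and shift $w$ so that $c=0$. The map $\zeta(s)=\operatorname{Re}(w(s)Y)\in\sym$ satisfies $G_\alpha\zeta=\Lambda\zeta$. It is nonconstant, since for nonreal $\lambda$ the fields $\operatorname{Re}Y$ and $\operatorname{Im}Y$ are independent. Regard $\zeta$ as a field on $\R^N\times S$ with no $s$-component. It is complete by Lemma \ref{lem:sym}, and
\[
[f_0+G_\alpha,\zeta]=-\Lambda\zeta+G_\alpha\zeta=0,\qquad [f_j,\zeta]=0 .
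\]
So its flow $(z,s)\mapsto(\tau_t(z,s),s)$ preserves $f_0+G_\alpha$ and $f_j$. Hence $\tau_t$ has zero residual with the true model $\hat f=f$. The derivative of $\tau_t(z,s)$ at $t=0$ is $\zeta(s)(z)$, which depends on $s$. Therefore $\tau_t$ depends on $s$ for small $t\ne0$.

Suppose now that $\lambda=0$. The flow $e^{tY}$ of $Y$ preserves $f_0$ and $f_j$. Hence the map $(z,s)\mapsto e^{w(s)Y}(z)$ relates $f_j$ to $f_j$, and it relates $f_0+G_\alpha$ to $\tilde f_0=f_0+cY$. It depends on $s$, since $Y$ vanishes nowhere. To restore the form (\ref{model}), define
\[
\chi=(q,\ \tilde f_0q,\ \dots,\ \tilde f_0^{\,k-1}q).
\]
By part 2 of Lemma \ref{lem:sym}, the function $\tilde f_0^{\,r}q_i-q_i^{(r)}$ depends only on $q_i,\dots,q_i^{(r-1)}$ for $1\le r<k$. So $\chi$ is a diffeomorphism of $\R^N$. It takes $\tilde f_0+\sum_ju_jf_j$ to the form (\ref{model}), with $\hat B=B\circ\chi^{-1}$. We put $\tau(z,s)=\chi(e^{w(s)Y}(z))$.

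In both cases, multiplying the representation by a large constant and rescaling the model meets the lower bound on $\hat B$.
\end{proof}

We add three comments on Theorem \ref{thm:main}.
\begin{itemize}
\item Under the rank condition of \cite{source}, subtracting the equations (\ref{koopman}) gives $dw=0$. So $\senv=\emptyset$, and their conclusion that $\tau$ depends only on $z$ is a special case.
\item A solution that does not leak solves the learning problem for the plant alone. By \cite[Theorems 3.1 and 3.3]{source}, it identifies $q$ up to an invertible componentwise map, and the controller (\ref{controller}) below achieves asymptotic tracking.
\item A nonzero resonance gives a leak with $\hat f=f$, up to the final rescaling. Exact knowledge of the plant dynamics therefore does not remove it.
\end{itemize}

The criterion gives two different ways in which one environment can suffice. Every $q_*\in\R^n$ defines a \emph{rest state} $z_*=(q_*,0,\dots,0)$, which is held by the input $u_*=-B(z_*)^{-1}F(z_*)$. Its \emph{poles} are the eigenvalues of $D_zf(z_*,u_*)$.

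\begin{corollary}
\label{cor:one}
In the setting of Theorem \ref{thm:main}, the following statements hold.
\begin{enumerate}
\item Every element of $\splant$ is a pole of every rest state.
\item A plant has no leaking solution in any environment, including the static one $G=0$, if and only if $\sym=0$. This holds if two rest states have no common pole. The latter condition is stable under small $C^1$ perturbations of $(F,B)$. It can always be achieved by an arbitrarily small, compactly supported perturbation of $F$.
\item A family of environments has no leaking solution for any plant if and only if $\senv=\emptyset$. For every $l$, this holds for the single environment
\[
\dot s_\mu=\sin s_\mu,\qquad \mu=1,\dots,l,\qquad S=\R^l .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For $Y\in\sym$ we have $\Lambda Y=[Y,f(\cdot,u_*)]$, so $(\Lambda Y)(z_*)=D_zf(z_*,u_*)\,Y(z_*)$. Evaluation at $z_*$ is injective on $\sym$, which proves part 1.

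Every $\lambda\in\C$ lies in the spectrum of the environment $\dot s=\lambda s$ on $\C=\R^2$. It also lies in the spectrum of a real linear plant of order at most two. So the equivalences in parts 2 and 3 follow from Theorem \ref{thm:main}.

The pole test follows from part 1. It is stable because poles depend continuously on $F$, $B$ and their first derivatives. To achieve it, take two distinct rest states $z_*$ and $z_{**}$. The poles of $z_{**}$ are the roots of $\det\Pi(\lambda)$, where $\Pi(\lambda)=\lambda^kI-\sum_{r<k}\lambda^rA_r$ and $A_r$ is the derivative of $F+Bu_{**}$ in $q^{(r)}$ at $z_{**}$. Add to $F$ the term $\delta(q-q_{**})$, multiplied by a cutoff that equals $1$ near $z_{**}$ and $0$ near $z_*$. This replaces $\Pi$ by $\Pi-\delta I$. For each pole $\lambda$ of $z_*$, the expression $\det(\Pi(\lambda)-\delta I)$ is a nonzero polynomial in $\delta$. So all small $\delta\ne0$ separate the two sets of poles.

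In the sine environment, every trajectory converges to points of $(\pi\mathbb Z)^l$ as $t\to\pm\infty$. Let $w$ satisfy (\ref{koopman}). If $\lambda\neq0$, then $w+c/\lambda$ is a multiple of $e^{\lambda t}$ along each trajectory. It has finite limits at both ends, so it is zero. If $\lambda=0$, evaluation at $s=0$ gives $c=0$. Then $w$ is constant along trajectories and takes only countably many values, so it is constant.
\end{proof}

\subsection{Learning and Control with a Nonzero Residual}

In this section, we assume $\sym=0$ and allow a small residual. There is one training environment $G$, whose trajectories exist and remain in $S$ for all $t\ge0$. We first bound the leak, and then the tracking error.

\subsubsection{A Bound That Is Uniform over Environments}

Two input signals may steer a state to the same endpoint in the same time. The environment evolves identically under both, so every representation sees the two endpoints coincide. We show that, without symmetries, finitely many such coincidences locate the initial state. This leaves no room for $s$.

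Given a ball $K'\subset\R^N$, we call $(\tau,\hat f)$ \emph{$L$-regular on $K'$} if $\hat F$ and $\hat B$ are $L$-Lipschitz on $\tau(K'\times S)$ and
\begin{equation}
L^{-1}|z-z'|\le|\tau(z,s)-\tau(z',s)|\le L|z-z'|\qquad(z,z'\in K',\ s\in S).
\label{regular}
\end{equation}
No bound is placed on the derivatives of $\tau$ in $s$.

\begin{theorem}
\label{thm:approx}
Suppose $\sym=0$. Let $K\subset\R^N$ be compact and let $R>0$. There are a ball $K'\supset K$ and a number $R'\ge R$ such that, for every $L\geq 1$, there are constants $C,\varepsilon_0>0$ with the following property. If $(\tau,\hat f)$ is $L$-regular on $K'$ and its residual satisfies
\[
|r(z,s,u)|\le\varepsilon\le\varepsilon_0\qquad(z\in K',\ s\in S,\ |u|\le R'),
\]
then
\begin{equation}
|\tau(z,s)-\tau(z,s')|\le C\varepsilon\qquad(z\in K,\ s,s'\in S).
\label{leakbound}
\end{equation}
None of $K'$, $R'$, $C$ and $\varepsilon_0$ depends on $l$, $S$ or $G$.
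\end{theorem}

\begin{proof}
\textbf{Step 1. Loops.}
Since $B$ is invertible, every smooth curve $q(t)$ is a trajectory of (\ref{plant}) for a unique smooth input. Let $\varphi_T^u(z)$ be the state reached from $z$ at time $T$ under the input signal $u$. A \emph{loop at $z_0$} is a triple $(T,u,\tilde u)$ with $0<T\le1$ and $\varphi_T^u(z_0)=\varphi_T^{\tilde u}(z_0)$. We claim that
\begin{equation}
\bigcap_{\text{loops at }z_0}\ker\big(D\varphi_T^u(z_0)-D\varphi_T^{\tilde u}(z_0)\big)=\{0\}.
\label{kernels}
\end{equation}

Let $v$ lie in this intersection. For $0<t\le1$ and $z\in\R^N$, choose an input with $\varphi_t^u(z_0)=z$ and put $Y_t(z)=D\varphi_t^u(z_0)v$. By the choice of $v$, this does not depend on the input. We may use the input for which $q$ is the Hermite polynomial joining $z_0$ to $z$ in time $t$. Hence $Y_t(z)$ is defined for all $(t,z)$ and is smooth.

Along every trajectory from $z_0$, the vector $Y_t(z(t))$ solves the variational equation. Such a trajectory can pass through any $(t,z)$ with any value of $u(t)$. Therefore $\partial_tY_t+DY_t\,f(z,u)=D_zf(z,u)\,Y_t$ for all $u$, that is,
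\[
\partial_tY_t=[Y_t,f_0],\qquad [Y_t,f_j]=0 .
\]
If $[Y_t,W_{m,j}]=0$ for all $t$, then differentiating in $t$ and using (\ref{jacobi}) gives $[Y_t,W_{m+1,j}]=0$. By induction, $Y_t\in\sym=0$. Since $D\varphi_t^u(z_0)$ is invertible, $v=0$. This proves (\ref{kernels}).

\textbf{Step 2. Uniform constants.}
Finitely many loops at $z_0$ already have a trivial common kernel. For $z$ near $z_0$, add to both curves $q(t)$ of each loop the polynomial of degree less than $k$ whose initial state is $z-z_0$. This gives loops $(T_j,u_j,\tilde u_j)$ at $z$ whose inputs depend smoothly on $z$. By continuity and the compactness of $K$, there are $\rho,\kappa>0$ such that every $z\in K$ has finitely many loops with
\begin{equation}
\max_j\big|\varphi_{T_j}^{u_j}(z')-\varphi_{T_j}^{\tilde u_j}(z')\big|\ge\kappa|z'-z|\qquad\text{for }|z'-z|\le\rho .
\label{separate}
\end{equation}
The inputs and trajectories involved are uniformly bounded. Choose $R'\ge R$ to bound the inputs, and choose $K'$ to contain the trajectories. These choices involve only the plant, $K$ and $R$.

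\textbf{Step 3. A gap for the leak.}
Fix $z\in K$ and $s\in S$, and let $d(s')=|\tau(z,s')-\tau(z,s)|$. Suppose that $d(s')<\rho/L$. By (\ref{regular}), the map $\tau(\cdot,s')$ is a local diffeomorphism on the ball $|z'-z|<\rho$, and it sends the boundary to distance at least $\rho/L$ from $\tau(z,s')$. Its image therefore contains $\tau(z,s)$. So there is $z'$ with
\[
|z'-z|<\rho,\qquad \tau(z',s')=\tau(z,s).
\]

Start the system at $(z,s)$ and at $(z',s')$, and apply to both the same input, either $u_j$ or $\tilde u_j$. The two encoded trajectories start at the same point, and each solves (\ref{model}) with an error of at most $\varepsilon$. The model has Lipschitz constant at most $L'=1+L+LR'$. By Gronwall's inequality, the two encoded states differ at time $T_j$ by at most $2e^{L'}\varepsilon$.

From $(z,s)$, the inputs $u_j$ and $\tilde u_j$ lead to the same plant state and the same environment state. So the two encoded endpoints reached from $(z',s')$ differ by at most $4e^{L'}\varepsilon$. These two endpoints also share their environment state. Hence (\ref{regular}) and (\ref{separate}) give $\kappa|z'-z|\le4Le^{L'}\varepsilon$. Consequently,
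\[
d(s')=|\tau(z,s')-\tau(z',s')|\le C\varepsilon,\qquad C=4L^2e^{L'}/\kappa .
\]

Let $\varepsilon_0=\rho/(2LC)$. The continuous function $d$ vanishes at $s$ and takes no value in the nonempty interval $(C\varepsilon,\rho/L)$. Since $S$ is connected, $d\le C\varepsilon$ on $S$.
\end{proof}

\subsubsection{Controller Design}

Let $z_d(t)$ be a reference trajectory of (\ref{plant}), with input $u_d(t)$. Let $s(t)$ and $s_d(t)$ be arbitrary smooth curves in $S$. They describe the test environment and the environment in the reference observations. With $\hat z=\tau(z,s)$ and $\hat z_d=\tau(z_d,s_d)$, the controller of \cite{source} is
\begin{equation}
u=\hat B(\hat z)^{-1}\Big[-\hat F(\hat z)+\dot{\hat q}_{d,k-1}+\sum_{i=0}^{k-1}K_i(\hat q_{d,i}-\hat q_i)\Big].
\label{controller}
\end{equation}
The gains are chosen so that the block companion matrix $A$ with last block row $(-K_0,\dots,-K_{k-1})$ is Hurwitz.

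\begin{corollary}
Under the assumptions of Theorem \ref{thm:approx}, there are $C',\gamma>0$, independent of the training and test environments, such that the error $e=z-z_d$ under (\ref{controller}) satisfies
\[
|e(t)|\le C'\big(\exp(-\gamma t)\,|e(0)|+\varepsilon\big)
\]
for as long as $z,z_d\in K$ and $|u|,|u_d|\le R$.
\end{corollary}

\begin{proof}
Take any trajectory $\bar s(t)$ of the training environment. Put $\bar z=\tau(z,\bar s)$ and $\bar z_d=\tau(z_d,\bar s)$. Both solve (\ref{model}) with an error of at most $\varepsilon$. By (\ref{leakbound}), they lie within $C\varepsilon$ of $\hat z$ and $\hat z_d$, respectively. Define $\bar e$ by
\[
\bar e_i=\bar q_i-\bar q_{d,i}\quad(i<k-1),\qquad \bar e_{k-1}=\bar q_{k-1}-\hat q_{d,k-1}.
\]
Then $\bar e=\bar z-\bar z_d+O(\varepsilon)=\hat z-\hat z_d+O(\varepsilon)$. For $i<k-1$ we have $\dot{\bar e}_i=\bar e_{i+1}+O(\varepsilon)$. By the Lipschitz bounds and (\ref{controller}),
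\[
\dot{\bar e}_{k-1}=\hat F(\hat z)+\hat B(\hat z)u-\dot{\hat q}_{d,k-1}+O(\varepsilon)=-\sum_iK_i\bar e_i+O(\varepsilon).
\]
So $\dot{\bar e}=A\bar e+O(\varepsilon)$. Variation of constants bounds $\bar e$, and (\ref{regular}) transfers the bound to $e$.
\end{proof}

\subsection{Extensions to Strongly Accessible Systems}

Underactuated plants and exact attitude kinematics generally do not have the form (\ref{plant}). We now consider any system $\dot z=f_0+\sum_ju_jf_j$ on a connected manifold. We assume the strong accessibility rank condition \cite{sussmann}: the Lie algebra generated by the fields $W_{m,j}$ spans every tangent space.

The model may be any control-affine system on a manifold of the same dimension. This model class does not prevent collapse, so a solution is now required to have an invertible $D_z\tau$. The definition (\ref{sym}) is unchanged.

\begin{theorem}
\label{thm:general}
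In this setting, $\sym$ is finite-dimensional, and a leaking solution implies a resonance. Conversely, if all symmetries are complete, a resonance implies a leaking solution.
\end{theorem}

\begin{proof}
A symmetry commutes with the whole Lie algebra generated by the $W_{m,j}$. Its zero set is invariant under the flows of this algebra, and is therefore open and closed. So evaluation at a point is injective on $\sym$. As before, $\sym$ is a Lie algebra with $\Lambda\sym\subseteq\sym$.

Steps 1--4 in the proof of Theorem \ref{thm:main} use only these facts and the invertibility of $D_z\tau$. Step 5 additionally uses completeness. The map $\chi$ and the final rescaling are not needed here.
\end{proof}

\section{Results}

In this section, we apply the criterion to spacecraft models. All results are analytic calculations.

\subsection{Setup}

The attitude model of \cite{source} is
\begin{equation}
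\dot\theta=\omega,\qquad\dot\omega=F(\omega)+J^{-1}u,\qquad F(\omega)=-J^{-1}(\omega\times J\omega),
\label{attitude}
\end{equation}
with $\theta,\omega\in\R^3$ and $J=\operatorname{diag}(0.8,1.0,1.2)$. Their single-environment experiment trains with $\dot s=5-s$ and tests with $s(t)=-0.5\cos t$. The gains are $K_0=K_1=50I$.

\subsection{Results for Attitude Control}

\begin{proposition}
\label{prop:attitude}
For the plant (\ref{attitude}), $\sym$ consists of the translations of $\theta$, and $\splant=\{0\}$. For one environment $G$ on an interval $S$, every solution has the form
\[
\tau(\theta,\omega,s)=\tau_0(\theta+\psi(s),\omega),\qquad G(s)\psi'(s)=c,
\]
with a constant $c\in\R^3$. If $G$ has no zero in $S$, then every $c$ occurs. If $G$ has a zero in $S$ and all its zeros are isolated, then no solution leaks.
\end{proposition}

\begin{proof}
The gains are constant, so the functions $a_i$ of Lemma \ref{lem:sym} are constant. By (\ref{prolong}), every symmetry is then a constant field $Y=(a,v)$. The field $\Lambda Y=(v,DF(\omega)v)$ must also be constant. Since $DF(\omega)v$ is linear in $\omega$, it vanishes. The three moments of inertia are distinct, so $v=0$. Conversely, the fields $(a,0)$ commute with $f_0$ and all $f_j$. Hence $\sym$ is abelian and $\Lambda=0$.

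For a solution, write $\eta_1(s)=(\psi'(s),0)$. By (\ref{dxi}), $\xi=(G\psi',0)$ is constant. The equation $\partial_s\tau=D_\theta\tau\,\psi'$ shows that $\tau(\theta-\psi(s),\omega,s)$ does not depend on $s$. This gives the stated form.

A zero of $G$ forces $c=0$, and then $\psi'=0$ if the zeros are isolated. If $G$ has no zero, take $\psi=c\int ds/G$ and
\begin{equation}
\hat q_0=\theta+\psi(s),\qquad \hat q_1=\omega+c,\qquad \hat F=F(\hat q_1-c),\qquad\hat B=J^{-1}.
\label{clock}
\end{equation}
The residual is zero, and a constant rescaling meets any lower bound on $\hat B$.
\end{proof}

On $S=\R$, the environment $\dot s=5-s$ has an equilibrium, so it alone excludes leaking solutions. If $s$ is sampled from $(-1,1)$, as the plant state is in \cite{source}, the equilibrium is never seen. The environment then has the clock $-\log(5-s)$, and (\ref{clock}) leaks with $\psi=-c\log(5-s)$. This clock advances by exactly $\Delta t$ in each sampling period. So (\ref{clock}) also has the same forward-difference loss as the true state with the true model.

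Suppose the reference is observed at a fixed $s_d$. Substituting (\ref{clock}) into (\ref{controller}) gives, for $e_\theta=\theta-\theta_d$,
\[
\ddot e_\theta+50\dot e_\theta+50e_\theta=50\,c\,\log\frac{5+0.5\cos t}{5-s_d}.
\]
For $c\neq0$, the error converges to a nonconstant periodic function. Its amplitude is proportional to $|c|$, which the loss does not constrain. This is one exact mechanism for the failure reported in \cite{source}, although we have not examined the network trained there.

Even on $S=\R$, the symmetry makes the identification fragile. Keep the true model, and take
\[
\hat q_0=\theta-\tfrac{\varepsilon}{2}\log\big((5-s)^2+\delta^2\big)\,(1,0,0)^T,\qquad\hat q_1=\omega .
\]
The residual is at most $\varepsilon$ everywhere. Yet $\hat q_0$ changes by more than $\varepsilon\log(1/\delta)$ between $s=4$ and $s=5$. So absence of resonance cannot replace the assumption $\sym=0$ in Theorem \ref{thm:approx}.

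An attitude-dependent torque can remove the symmetry. Pitch motion under the gravity gradient obeys $\ddot\theta=-\kappa_g\sin2\theta+u$, with $\kappa_g\ne0$. The poles are $\pm\sqrt{-2\kappa_g}$ at $\theta=0$, and both are zero at $\theta=\pi/4$. By Corollary \ref{cor:one}, $\sym=0$. Hence no environment gives a leaking solution, and Theorem \ref{thm:approx} applies.

\subsection{Results for Orbital Rendezvous}

Relative motion near a circular orbit of rate $\Omega$ obeys the Clohessy--Wiltshire equations \cite{clohessy},
\[
\ddot q_x=3\Omega^2q_x+2\Omega\dot q_y+u_x,\qquad
\ddot q_y=-2\Omega\dot q_x+u_y,\qquad
\ddot q_z=-\Omega^2q_z+u_z .
\]
This plant has the form (\ref{plant}), with $\splant=\{0,\pm i\Omega\}$. Treat the Sun direction as inertially fixed. Its in-plane components in the orbital frame satisfy $\dot s_1=\Omega s_2$ and $\dot s_2=-\Omega s_1$, so $\pm i\Omega\in\senv$.

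The plant and the lighting are therefore resonant on every circular orbit. Explicitly, for any $a\in\R$, the pair $(q_z+as_1,\ \dot q_z+a\Omega s_2)$ obeys the same equations as $(q_z,\dot q_z)$. Any number of training environments that share this Sun motion leave the leak in place.

\section{Discussion}

In this work, we characterized when latent model learning removes uncontrollable latents. A zero-loss representation can retain them exactly when an eigenvalue of the plant's symmetries is shared by the training environments. One suitable environment is enough for all plants. For a generic plant, any one environment is enough, with an error bound that is uniform over environments. The torque-free attitude model and the rendezvous model both have symmetries, so their training environments have to be chosen with care.

The work has several limitations. First, the criterion assumes smooth maps, deterministic environments and a simply connected $S$. Second, Theorem \ref{thm:approx} requires a uniform bound on the residual and a representation that is well conditioned in $z$. Its constant can be large for a plant that is close to having a symmetry. Finally, we study the training objective and not an optimization algorithm. It remains open which solution gradient descent selects when a resonance is present, and how many samples are needed when it is absent.

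\end{document}
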